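# A SHORT PROOF OF GLOBAL CONVERGENCE FOR HALF-QUADRATIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Allain, Idier and Goussard showed that the Geman and Yang (GY) algorithm converges for $0<\theta<2$ and $0<\alpha<2\widehat\alpha/\theta$, provided that the criterion is $C^1$, strictly convex and coercive, and that $u^2/2-\widehat\alpha\phi(u)$ is convex. We derive this theorem from a difference of squares and one compactness argument. The same proof handles the Geman and Reynolds (GR) algorithm for even potentials under the usual concavity and boundedness conditions. It also reaches the boundary $\alpha=2\widehat\alpha/\theta$ when $u^2/2-\widehat\alpha\phi(u)$ is strictly convex.

## 1. INTRODUCTION

Edge-preserving image restoration and robust regression both require minimizing, over $x\in\mathbb R^N$, a criterion

$$J(x)=J_0(x)+\lambda\sum_{c=1}^M\phi\big(u_c(x)\big),\qquad u_c(x)=\langle d_c,x\rangle-w_c,\qquad\lambda\ge0, \tag{1}$$

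where

$$J_0(x)=\langle M_0x,x\rangle-2\langle m_0,x\rangle+\mu_0$$

and $M_0$ is symmetric and positive semidefinite. In imaging, $J_0$ typically measures the fit to the data, and the $u_c$ are differences between neighboring pixels.

Half-quadratic (HQ) algorithms, introduced by Geman and Reynolds [1] and by Geman and Yang [2], minimize (1) by solving a sequence of linear systems. Their convergence is analyzed in [3, 4]. Related iterations with a relaxation factor in $(0,2)$ appear in Huber's treatment of robust regression [5, §7.8]. The main result of Allain, Idier and Goussard [6, Theorem 1] enlarges the convergence domain of the GY algorithm. Their argument goes through gradient related directions and the Armijo rule; see also the journal version [7].

The simplest proof known to us adapts the textbook analysis of gradient descent (see, e.g., [8, §3.2]). It has five steps:

1. Establish a quadratic majorant of $J$.
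2. Insert the update and use an eigenvalue bound to obtain a decrease of at least $\gamma\|x^{(n+1)}-x^{(n)}\|^2$, with $\gamma>0$.
3. Sum these inequalities to show that the steps tend to zero.
4. Deduce that the gradients tend to zero.
5. Extract cluster points and identify them with the minimizer.

The proof below has two steps and estimates nothing. We subtract $J$ from a suitable quadratic form and obtain another criterion of the form (1). Its strict convexity can be read from its coefficients, and its tangent inequality says precisely that $J$ decreases. Compactness then gives convergence directly.

The ingredients have precedents. Convexity of a reference function minus $J$ is an equivalent form of the descent lemma, exploited in [9, 10]. For quadratic $J$, identity (4) below is the classical energy identity for matrix splittings [11]. Proposition 2 is a special case of the Lyapunov argument of Zangwill [12]. Our contribution is to choose the reference function so that no remainder is left to estimate, and to combine it with this qualitative argument. The textbook proof is already short, so the saving is a matter of a few steps. Those steps do restrict its scope, however: Section 5 gives a case where step 2 and the Armijo condition are false and the present proof still applies.

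## 2. PRIMAL FORM OF THE ALGORITHMS

Throughout, $J$ has the form (1) and is $C^1$, strictly convex and coercive. It therefore has a unique stationary point $x^*$, which is its minimizer.

As in [6, (11)–(12)], an HQ algorithm with stepsize $\theta>0$ is the iteration $x^{(n+1)}=T(x^{(n)})$, where

$$T(x)=x-\theta B(x)^{-1}\nabla J(x) \tag{2}$$

and $B(x)$ is symmetric and positive definite (PD). The GY and GR algorithms use, respectively,

$$B_{\rm GY}^\alpha=2M_0+\frac\lambda\alpha\sum_c d_cd_c^t,\qquad B_{\rm GR}(x)=2M_0+\lambda\sum_c b\big(u_c(x)\big)\,d_cd_c^t. \tag{3}$$

Here $\alpha>0$, and $b(u)=\phi'(u)/u$ is extended to $u=0$ by its limit. Note that $T(x)=x$ if and only if $x=x^*$.

Positive definiteness is part of the definition in [6]. It is automatic for GY, and for GR when $b>0$: otherwise some $h\neq0$ would satisfy $M_0h=0$ and $\lambda\langle d_c,h\rangle=0$ for all $c$, and $J$ would be affine along $h$.

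## 3. TWO TOOLS FOR GLOBAL CONVERGENCE

### 3.1. A difference of squares

Fix $x$, write $B=B(x)$ and $y=T(x)$, and define

$$q(z)=\theta^{-1}\langle Bz,z\rangle,\qquad F=q-J.$$

The form $q$ is twice the one usually associated with the step (2). This factor of two produces the following cancellation.

**Proposition 1.** *The decrease of $J$ equals the height of $F$ above its tangent plane at $x$:*

$$J(x)-J(y)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle. \tag{4}$$

*Proof.* By (2), $\nabla F(x)=2\theta^{-1}Bx+\theta^{-1}B(y-x)=\theta^{-1}B(y+x)$. Hence

$$\langle\nabla F(x),y-x\rangle=\theta^{-1}\langle B(y+x),y-x\rangle=q(y)-q(x),$$

which is (4). ∎

### 3.2. Strict decrease suffices

**Proposition 2.** *If $T$ is continuous and $J(T(x))<J(x)$ for all $x\ne x^*$, then $x^{(n)}\to x^*$ for every $x^{(0)}$.*

*Proof.* Let $\varepsilon>0$. On the compact set

$$K=\{x:\ J(x)\le J(x^{(0)}),\ \|x-x^*\|\ge\varepsilon\},$$

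the continuous function $J-J\circ T$ is positive, hence at least some $\eta>0$. The sequence $J(x^{(n)})$ is nonincreasing, so whenever $\|x^{(n)}-x^*\|\ge\varepsilon$, the iterate lies in $K$ and the next step lowers $J$ by at least $\eta$. Since $J$ is bounded below, this happens only finitely often. ∎

## 4. GLOBAL CONVERGENCE OF THE HQ ALGORITHMS

### 4.1. The GY algorithm

The following is Theorem 1 of [6]. It does not require $\phi$ itself to be convex.

**Theorem 1.** *Let $J$ be of the form (1), $C^1$, strictly convex and coercive. Suppose that $\widehat g(u)=u^2/2-\widehat\alpha\phi(u)$ is convex for some $0<\widehat\alpha<\infty$. If $0<\theta<2$ and $0<\alpha<2\widehat\alpha/\theta$, then the GY iterates converge to $x^*$ from every starting point.*

*Proof.* By (1) and (3), up to an affine function of $z$,

$$F(z)=\Big(\frac2\theta-1\Big)\langle M_0z,z\rangle+\lambda\sum_c g\big(u_c(z)\big),\qquad g(u)=\frac{u^2}{\alpha\theta}-\phi(u). \tag{5}$$

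The condition $\theta<2$ makes the first coefficient positive. The condition $\alpha\theta<2\widehat\alpha$ makes $g$ strictly convex, since it is $\widehat g/\widehat\alpha$ plus a positive multiple of $u^2$. So every term of (5) is convex, and because $B$ is PD, at least one is strictly convex along any given line.

Thus $F$ is strictly convex, and (4) gives $J(T(x))<J(x)$ for $x\ne x^*$. Since $T$ is continuous, Proposition 2 applies. ∎

### 4.2. The GR algorithm

For GR, the function $F$ depends on $x$ and need not be convex. Identity (4) only requires it to lie strictly above its tangent plane at $x$.

**Theorem 2.** *Let $J$ be of the form (1), $C^1$, strictly convex and coercive. Suppose that $\phi$ is even and $C^1$, that $\phi(\sqrt t)$ is concave on $\mathbb R^+$, that $\phi'(u)/u$ is bounded above, and that $B_{\rm GR}(x)$ is PD for all $x$. If $0<\theta<2$, then the GR iterates converge to $x^*$ from every starting point.*

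*Proof.* The derivative of $\phi(\sqrt t)$ is $b(\sqrt t)/2$, so the even function $b$ is nonincreasing on $(0,\infty)$. Being bounded above, it has a finite limit at $0$. Hence $b$ and $T$ are continuous.

Fix $x\ne x^*$, and set $b_c=b(u_c(x))$ and $r_c(v)=b_cv^2/2-\phi(v)$. The function $r_c$ is even, and its derivative $v\,(b_c-b(v))$ is nonpositive on $[0,|u_c(x)|]$ and nonnegative beyond. So $r_c$ attains its minimum at $u_c(x)$. Up to an affine function of $z$,

$$F(z)=\Big(\frac1\theta-\frac12\Big)\langle Bz,z\rangle+\lambda\sum_c r_c\big(u_c(z)\big).$$

The first term is strictly convex. The second is minimal at $z=x$, so it lies on or above its horizontal tangent plane there. By (4), $J(T(x))<J(x)$, and Proposition 2 applies. ∎

For even $\phi$, this contains Theorem 2 of [6], where $\phi$ is also assumed strictly convex. It allows the Huber function as well.

Evenness is customary for GR. It is not listed in the statement in [6], but it cannot simply be omitted. Take $N=M=1$ and

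$$J(x)=2x+\phi(x),\qquad \phi(u)=u^2/2+\big(\min\{u+1,0\}\big)^2.$$

Then $\phi$ is strictly convex and $C^1$, with $\phi'(0)=0$, $\phi(\sqrt t)=t/2$ and $1\le b\le3$. Yet for $\theta=1$ we have $T(-1)=-2$ and $T(-2)=-1$.

## 5. BEHAVIOR OF THE GY ALGORITHM ON THE BOUNDARY

The experiment in [6, §5] uses $\phi_H(u)=\sqrt{u^2+s^2}$ and finds the fastest convergence on the hyperbola $\alpha\theta=2\widehat\alpha$. Theorem 1 excludes this curve, but its proof extends there.

**Corollary 1.** *Let $J$ and $\widehat g$ be as in Theorem 1, with $0<\theta<2$ and $\alpha=2\widehat\alpha/\theta$. If $\widehat g$ is strictly convex, or if $M_0$ is PD, then the GY iterates converge to $x^*$ from every starting point.*

*Proof.* Now $g=\widehat g/\widehat\alpha$ in (5). In either case $F$ is still strictly convex, which is all that the proof of Theorem 1 uses. ∎

The corollary applies to $\phi_H$ with $\widehat\alpha=s>0$, since $\widehat g''(u)=1-s^3(u^2+s^2)^{-3/2}$ is positive for $u\neq0$.

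Two scalar examples illustrate the corollary. In both, $J=\phi$, $\widehat\alpha=\theta=1$ and $\alpha=2$.

- For $\phi(u)=u^2/2$, we get $T(x)=-x$. Some additional hypothesis is therefore necessary on the boundary.
- For $\phi(u)=\sqrt{1+u^2}$, Corollary 1 gives convergence. Near $0$ we have $T(x)=-x+x^3+O(x^5)$, so
$$J(x)-J(T(x))\sim x^4,\qquad |T(x)-x|^2\sim4x^2,\qquad J'(x)\,\big(x-T(x)\big)\sim2x^2.$$
Hence neither the Armijo condition nor the bound in step 2 of the textbook proof holds with any positive constant.

In conclusion, the two inequalities that define the GY domain serve only to make $q-J$ strictly convex, and strict convexity of this function is enough for global convergence. We make no claim about rates, and do not address the conjecture of [6] that the best rate always lies on the boundary.

## 6. REFERENCES

The descriptions of [5], [7], [11] and [12] are from memory. No proof above depends on a cited result.

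[1] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, pp. 367–383, 1992.

[2] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization," *IEEE Trans. Image Processing*, vol. 4, no. 7, pp. 932–946, 1995.

[3] J. Idier, "Convex half-quadratic criteria and interacting auxiliary variables for image restoration," *IEEE Trans. Image Processing*, vol. 10, no. 7, pp. 1001–1009, 2001.

[4] M. Nikolova and M. K. Ng, "Analysis of half-quadratic minimization methods for signal and image recovery," *SIAM J. Sci. Comput.*, vol. 27, no. 3, pp. 937–966, 2005.

[5] P. J. Huber, *Robust Statistics*, Wiley, 1981.

[6] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," in *Proc. IEEE ICIP*, 2002.

[7] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," *IEEE Trans. Image Processing*, vol. 15, no. 5, pp. 1130–1142, 2006.

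[8] C. Dossal, S. Hurault, and N. Papadakis, "Optimization with first order algorithms," arXiv:2410.19506, 2024.

[9] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, no. 2, pp. 330–348, 2017.

[10] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, vol. 28, no. 1, pp. 333–354, 2018.

[11] J. M. Ortega, *Numerical Analysis: A Second Course*, Academic Press, 1972.

[12] W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, 1969.
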